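# Optimality Certificates for Asynchronous Spectrum Management: An Approximation Scheme for a Fixed Number of Users and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the modems in a Digital Subscriber Line (DSL) bundle are not synchronized, crosstalk leaks from every tone into every other tone. Dynamic Spectrum Management (DSM) then no longer decomposes over tones, and efficient certificates of global optimality have been known only under restrictive conditions on the channel. This paper removes those conditions for any fixed number $N$ of users, in the standard worst-case leakage model with continuous bit loading. For arbitrary gains and noise, and per-user or total power constraints, a deterministic algorithm attains a fraction $1-\epsilon$ of the maximum weighted sum rate. Its running time is almost linear in the number of tones, polynomial in the word length, and exponential in $N\log^3(N/\epsilon)$. Assuming the Exponential Time Hypothesis, this exponent is optimal up to powers of $\log\log(1/\epsilon)$ for every sufficiently large fixed $N$. For such $N$, asynchronous DSM then has no fully polynomial approximation scheme, whereas synchronous DSM has one.**

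## I. Introduction

Crosstalk between the lines of a cable bundle limits the data rates of Digital Subscriber Line (DSL) systems. Dynamic Spectrum Management (DSM) reduces its impact by choosing the transmit spectra of all users jointly, with interference treated as noise. Maximizing a weighted sum of data rates in this way is a nonconvex and NP-hard problem [1].

For synchronous transmission the tones interact only through the power constraints. Optimal Spectrum Balancing (OSB) [2] exploits this by dual decomposition, whose gap vanishes as the number of tones grows [3]. Its cost is exponential in the number of users but linear in the number of tones, and it is the usual benchmark for faster heuristics.

For asynchronous transmission, intercarrier interference (ICI) couples all tones [4]. The methods of [4] and [5] carry no guarantee of global optimality, and exhaustive search is exponential in the number of tones. Tsiaflakis, Tan, Yi, Chiang and Moonen [6] obtained a polynomial time certificate that covers this case, for any number of users. It needs a single total power constraint and the nonnegativity of a matrix $\mathbf I-\mathbf B^{-1}$ built from the channel, which restricts the crosstalk and the power. Later convex formulations also need conditions on the channel [7], [8]. The authors of [6] point out that no globally optimal method is available for asynchronous DSL, and they present their work as a step toward understanding how complexity trades against performance guarantees.

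This paper determines that tradeoff for the worst-case ICI model of [4], [5], with $K$ tones and a fixed number $N$ of users.

- Theorem 1 gives, for every channel, spectra within a factor $1-\epsilon$ of the global optimum. Per-user power constraints are allowed, and no assumption is made on the duality gap. Up to a polynomial in the word length, the time is $K^{1+o(1)}2^{O(N\log^3(N/\epsilon))}$.
- Theorem 2 assumes the Exponential Time Hypothesis (ETH) and that $N$ exceeds an absolute constant. It rules out time $K^{O(1)}2^{cN\log^3(1/\epsilon)/(\log\log(1/\epsilon))^4}$ for an absolute constant $c>0$.

To our knowledge, Theorem 1 is the first guarantee of this kind that holds for all asynchronous channels in time polynomial in $K$.

The cube has the same origin in both theorems. Across a cut in the frequency axis, ICI acts on about $\log(1/\epsilon)$ distance scales. Each scale carries about $\log(1/\epsilon)$ moments of the spectrum, and each moment has about $\log(1/\epsilon)$ significant digits. The algorithm enumerates this information. The lower bound builds channels that use almost all of it.

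The algorithm borrows far-field expansions from the fast multipole method [9], dynamic programming over a shifted dissection from [10], and a small family of shifts from [11]. The lower bound follows the idea of placing a logarithmic-size grid in a hyperbolic tiling [12]. It also uses the classical fact that convex repulsion on a line favors evenly spaced patterns [13]. Its main new ingredient is a way to make the fixed ICI kernel realize many prescribed interactions, on many scales, with a bounded number of users.

Vectors and matrices are written in boldface. Tones are residues modulo $K$, $d(k,p)$ is their cyclic distance, and $*$ is cyclic convolution. The restriction of $\mathbf x$ to a set $A$ is $\mathbf x|_A$. We write $a=e^{\pm\eta}b$ for $e^{-\eta}b\le a\le e^{\eta}b$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. System Model

There are $N$ users and $K=2^T$ tones, with $T\ge1$. User $n$ transmits power $s_k^n\ge0$ on tone $k$ and sees noise $\sigma_k^n>0$. The power gain from user $m$ to user $n$ on tone $p$ is $h_p^{n,m}\ge0$. The worst-case ICI coefficients [4], [5] are

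$$\gamma(0)=1,\qquad \gamma(d)=\frac{2}{K^2\sin^2(\pi d/K)}\quad(d\not\equiv0). \tag{1}$$

The crosstalk directed at user $n$ from tone $p$, and the resulting interference on tone $k$, are

$$x_p^n=\sum_{m\ne n}h_p^{n,m}s_p^m,\qquad \mathrm{int}_k^n=(\gamma*\mathbf x^n)(k). \tag{2}$$

We absorb the SNR gap into the direct gains and measure rates in nats per symbol:

$$b_k^n=\ln\Big(1+\frac{h_k^{n,n}s_k^n}{\sigma_k^n+\mathrm{int}_k^n}\Big),\qquad R^n=\sum_k b_k^n. \tag{3}$$

Synchronous transmission corresponds to setting $\gamma(d)=0$ for $d\not\equiv0$.

We use two elementary facts throughout. First, $2/K^2\le\gamma\le1$, and $1\le\gamma(d)/\gamma(d')\le(d'/d)^2$ for $1\le d\le d'\le K/2$. Second, if the fraction in (3) changes by a factor $e^{\pm\eta}$, then $b_k^n$ changes by a factor $e^{\pm\eta}$. The ratio bounds follow from the concavity of the sine and of the logarithm.

## III. Spectrum Management Problems

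For weights $w_n\ge0$, the problem with per-user power constraints is

$$\max_{\mathbf s\ge0}\ \sum_n w_nR^n\quad\text{s.t.}\quad\sum_k s_k^n\le P^n\quad\forall n. \tag{4}$$

The problem with one total power constraint is

$$\max_{\mathbf s\ge0}\ \sum_n w_nR^n\quad\text{s.t.}\quad\sum_{n,k}s_k^n\le\sum_nP^n. \tag{5}$$

All results apply to both. The optimal value is denoted OPT, and $0<\epsilon\le1/2$ is the required relative accuracy. The data are rationals whose numerators and denominators are at most $2^\Lambda$. We take the word length $\Lambda$ to be at least $\log_2(8NK/\epsilon)$.

We first show that thin guard bands can be inserted on all scales at little cost. Let $q$ be the least odd integer with $q\ge8NT/\epsilon$. For each shift $a_j=\lfloor jK/q\rfloor$, $0\le j<q$, cut the circle of tones just before $a_j$ and halve it repeatedly. This gives a binary tree of *arcs*, whose leaves are single tones.

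In every arc of length $D\le K/2$, the first and last $\lfloor D/q\rfloor$ tones are *guard tones*. A tone that is not a guard tone of any arc is *open*.

**Lemma 1:** For any spectra $\mathbf s$ there is a shift such that every user obtains at most a fraction $\epsilon/4$ of its rate from guard tones.

*Proof:* Fix a tone $k$ and a length $D$. Modulo $D$ we have $a_j=\lfloor j'D/q\rfloor$, where $j'=jK/D \bmod q$. The map $j\mapsto j'$ is a permutation because $q$ is odd.

Tone $k$ is a guard tone at length $D$ exactly when $j'D/q$ lies in a certain half-open interval, modulo $D$, of length $2\lfloor D/q\rfloor$. This happens for at most two values of $j$. Hence $k$ is a guard tone for at most $2T$ shifts. The sum of the $N$ rate fractions therefore has average at most $2NT/q\le\epsilon/4$ over the shifts. ∎

## IV. Optimality Certificate for Arbitrary Channels

### A. Spectrum management in almost linear time

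Put $\ell=\log_2(NT/\epsilon)$.

**Theorem 1:** For every channel (1)–(3), Algorithm 1 below runs in time

$$K\,\Lambda^{O(N)}\,2^{O(N\ell^3)} \tag{6}$$

and returns feasible spectra with weighted sum rate at least $(1-\epsilon)\,\mathrm{OPT}$. It also returns a list of feasible spectra that covers the rate region: for every feasible $\mathbf s$, some member $\hat{\mathbf s}$ satisfies

$$R^n(\hat{\mathbf s})\ge(1-\epsilon)R^n(\mathbf s)-2^{-6\Lambda}\qquad\forall n.$$

The achieved value divided by $1-\epsilon$ is thus a certified upper bound on OPT. For fixed $N$, the bound (6) is at most $K^{1+o(1)}\Lambda^{O(N)}2^{O(N\log^3(N/\epsilon))}$.

The proof rests on replacing all crosstalk sources on one side of a cut by a few virtual sources. Let $\delta$ be a power of two of order $\epsilon/T$, with a sufficiently small constant. A *short number* is zero or a number $i2^j$ with integers $1/\delta\le i<2/\delta$ and $|j|\le C_0\Lambda$, where $C_0$ is a large constant.

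Fix a shift and an arc $A$ other than the root. Its two *sides* are $A$ and the complement of $A$. The *depth* of a tone is its distance to the other side. Classify the open tones by their side, their nearest end of $A$, and $\lfloor\log_{1+\delta}(\text{depth})\rfloor$. Choose one tone, called a *probe*, from each nonempty class. There are $O(T/\delta)$ probes.

If $k,k'$ are in one class and $p$ is on the other side, then $d(k,k')\le\delta\min\{d(k,p),d(k',p)\}$. Therefore

$$\gamma(k-p)=e^{\pm2\delta}\gamma(k'-p). \tag{7}$$

A *sketch* is a nonnegative vector supported on at most $\rho=C_0\ell^2$ probes of one side, whose nonzero entries are short numbers within a factor $2K^3/\delta$ of each other. Its largest entry has $O(\Lambda/\delta)$ possible values. Given that value, each entry has $2^{O(\ell)}$ possible positions and values. So there are at most $\Lambda2^{O(\ell^3)}$ sketches.

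**Lemma 2:** Let $\mathbf x\ge0$ be supported on the open tones of one side, with nonzero entries between $2^{-20\Lambda}$ and $2^{20\Lambda}$. There is a sketch $\boldsymbol\mu$ on that side with $\gamma*\boldsymbol\mu=e^{\pm6\delta}\,\gamma*\mathbf x$ at every open tone of the other side.

*Proof:* We may assume that $\mathbf x\ne0$ and that the other side has an open tone. Let $\mathbf G=[\gamma(k-p)]$, for open $k\in A$ and open $p\notin A$. We first approximate $\mathbf G$ by a matrix of low rank.

The open tones of $A$ have depth between $|A|/q$ and $|A|$. Group them by their nearest end and by $\lfloor\log_{5/4}(\text{depth})\rfloor$. This gives $O(\ell)$ groups. Let $k_0$ be a fixed member of the group of $k$, and put

$$\zeta=e^{2\pi\mathrm i/K},\qquad y=\frac{\zeta^k-\zeta^{k_0}}{\zeta^p-\zeta^{k_0}}.$$

Since $d(k,k_0)\le d(p,k_0)/4$, we have $|y|\le\pi/8$. Moreover

$$\gamma(k-p)=\frac{-8\,\zeta^{k+p}}{K^2(\zeta^p-\zeta^k)^2}=\frac{-8\,\zeta^{k+p}}{K^2(\zeta^p-\zeta^{k_0})^2}\sum_{j\ge0}(j+1)y^j .$$

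Within a group, each term is a function of $k$ times a function of $p$. Keep $O(\log(1/\delta))$ terms and take real parts. The result is a matrix $\tilde{\mathbf G}$ of rank at most $\rho$ with $\tilde{\mathbf G}=e^{\pm\delta}\mathbf G$ entrywise.

Now modify $\mathbf x$ in four steps, tracking the change in $\gamma*\mathbf x$ on the other side.

1. Move each entry to its probe. By (7) this costs a factor $e^{\pm2\delta}$.
2. By Carathéodory's theorem for cones, pass to a nonnegative vector on at most $\rho$ probes with the same image under $\tilde{\mathbf G}$, or under its transpose if $\mathbf x$ lies in $A$. This costs $e^{\pm2\delta}$.
3. Delete the entries smaller than $\delta K^{-3}$ times the largest. Since $2/K^2\le\gamma\le1$, this costs $e^{\pm\delta}$.
4. The same bounds on $\gamma$ show that the remaining entries lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. Round them down to short numbers, which costs $e^{\pm\delta}$. ∎

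### B. Algorithm DSM-ICI

A *label* of an arc $A$ specifies four items for each user $n$:

- a sketch $\boldsymbol\mu_A^n$ inside $A$, representing $\mathbf x^n|_A$;
- a sketch $\boldsymbol\nu_A^n$ outside $A$, representing the rest of $\mathbf x^n$;
- a short number $p_A^n$, representing the power of user $n$ on $A$;
- a short number $r_A^n$, representing its rate on $A$.

At the root both sketches are zero.

Below, $a\approx b$ denotes a numerical test that succeeds if $a=e^{\pm12\delta}b$, and succeeds only if $a=e^{\pm13\delta}b$. Finite precision suffices for such a test.

The labels of an arc $A$ and of its halves $A',A''$ are *compatible* if, for all $n$,

$$\gamma*\boldsymbol\mu_A^n\approx\gamma*(\boldsymbol\mu_{A'}^n+\boldsymbol\mu_{A''}^n)\quad\text{at the outer probes of }A, \tag{8}$$

$$\gamma*\boldsymbol\nu_{A'}^n\approx\gamma*(\boldsymbol\nu_A^n+\boldsymbol\mu_{A''}^n)\quad\text{at the inner probes of }A', \tag{9}$$

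$$p_A^n\approx p_{A'}^n+p_{A''}^n,\qquad r_A^n\approx r_{A'}^n+r_{A''}^n. \tag{10}$$

Condition (9) is also required with $A'$ and $A''$ exchanged. Condition (8) is omitted at the root.

A label of a leaf $\{k\}$ is *attainable* if the powers $s_k^n=p^n_{\{k\}}$ vanish when $k$ is a guard tone and satisfy, for all $n$,

$$\mu_{\{k\}}^n(k)\approx x_k^n,\qquad r^n_{\{k\}}\approx\ln\Big(1+\frac{h_k^{n,n}s_k^n}{\sigma_k^n+x_k^n+(\gamma*\boldsymbol\nu^n_{\{k\}})(k)}\Big). \tag{11}$$

A label of a longer arc is attainable if it is compatible with attainable labels of its halves. Let $\eta=C_1T\delta$ for a large constant $C_1$. We take $\delta$ small enough that $\eta\le\epsilon/16$.

**Algorithm 1** DSM-ICI

- **Step 1** For each of the $q$ shifts, find the open tones and the probes.
- **Step 2** Compute all attainable labels from the leaves upward, storing one witness for each.
- **Step 3** Keep the root labels whose powers $p^n$ satisfy the power constraints.
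- **Step 4** For each kept label, follow the witnesses to the leaves. Multiply the spectra found there by $1-\eta$ and add them to the list.
- **Step 5** Return the list, and the member whose root label maximizes $\sum_nw_nr^n$.

### C. Optimality analysis

*Proof of Theorem 1:* There are $q=2^{O(\ell)}$ trees, each with fewer than $2K$ arcs. Each arc has at most $\Lambda^{O(N)}2^{O(N\ell^3)}$ labels. Testing all triples of labels takes time (6).

*Attainable labels are accurate.* Take an attainable root label, its witnesses, and the unscaled spectra at the leaves.

All sources in (8) lie in $A$. By (7), relation (8) therefore extends to all open tones outside $A$, with error $e^{\pm O(\delta)}$. Likewise (9) extends to all open tones of $A'$.

Induction from the leaves gives $\gamma*\boldsymbol\mu_A^n=e^{\pm O(T\delta)}\gamma*(\mathbf x^n|_A)$ at the open tones outside $A$. The logarithmic error of a sum of nonnegative terms is at most the largest error of a term. So induction from the root, using (9), gives

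$$\gamma*\boldsymbol\nu_A^n=e^{\pm O(T\delta)}\,\gamma*(\mathbf x^n-\mathbf x^n|_A)$$

at the open tones of $A$. By (10) and (11), the true total powers and rates are $e^{\pm\eta}p^n$ and $e^{\pm\eta}r^n$, where $p^n,r^n$ are the root values. The scaled spectra $\hat{\mathbf s}$ of Step 4 are thus feasible, and

$$R^n(\hat{\mathbf s})\ge(1-\eta)e^{-\eta}r^n. \tag{12}$$

*Good labels are attainable.* Let $\mathbf s$ be feasible, and take the shift of Lemma 1. Set to zero all powers on guard tones and all powers below $2^{-9\Lambda}$. The latter carry a rate of at most $K2^{-7\Lambda}\le2^{-6\Lambda}$ per user. Round the other powers down to short numbers. No interference increases in these steps.

Label each arc with its power and rate under the new spectra, rounded down, and with the sketches of Lemma 2. At a leaf, use $x_k^n$ rounded down as the inner sketch. Every item is within $e^{\pm6\delta}$ of the quantity it represents, so all tests succeed. The root label passes Step 3 and has

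$$r^n\ge e^{-2\delta}(1-\epsilon/4)R^n(\mathbf s)-2^{-6\Lambda}. \tag{13}$$

Combining (12) and (13) gives $R^n(\hat{\mathbf s})\ge(1-\epsilon/2)R^n(\mathbf s)-2^{-6\Lambda}$. This proves the statement about the list.

Taking $\mathbf s$ optimal shows that Step 5 achieves at least $(1-\epsilon/2)\mathrm{OPT}-N2^{-5\Lambda}$. If $\mathrm{OPT}>0$, then one user on one tone already achieves $2^{-4\Lambda-1}$. Hence $N2^{-5\Lambda}\le\epsilon\,\mathrm{OPT}/4$, which completes the proof. ∎

Spectral masks can be imposed at the leaves without changing the proof. For synchronous transmission the sketches are unnecessary, and the time drops to $K\Lambda^{O(N)}2^{O(N\ell)}$. This knapsack-type recursion is polynomial in $1/\epsilon$ for fixed $N$.

## V. Lower Bound on the Complexity

The ETH states that, for some $c_0>0$, no algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$ [14]. Put $E=\log_2(1/\epsilon)$.

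**Theorem 2:** Assume the ETH. There are constants $N_0$ and $c>0$ with the following property. For every fixed $N\ge N_0$, no algorithm approximates OPT to relative accuracy $\epsilon$, for all $N$-user channels (1)–(3) and all small $\epsilon$, in time

$$(K\Lambda)^{O(1)}\;2^{\,cNE^3/(\log E)^4}.$$

The exponent of $K\Lambda$ may depend on $N$. The result holds for both (4) and (5), with all weights equal to one.

The proof encodes a satisfiability problem in a system of spins with inverse-square interactions. We begin by showing that DSM can emulate such systems.

### A. Spin systems

**Definition 1:** A *spin system* consists of $L$ sites. Site $l$ has a type $n(l)$ and an integer position $t_l\ge0$, and sites of one type have distinct positions. It has a sensitivity $u_l\ge0$, a bias $f_l$, and an emission $v_l^n\ge0$ toward each type $n$. We require $v_l^n=0$ if some site of type $n$ has position $t_l$. The energy of $\boldsymbol\xi\in\{\pm1\}^L$ is

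$$H(\boldsymbol\xi)=\sum_{l,j}J_{lj}\xi_l\xi_j+\sum_lf_l\xi_l,\qquad J_{lj}=\frac{u_l\,v_j^{n(l)}}{(t_l-t_j)^2},$$

with $J_{lj}=0$ when $t_l=t_j$. The system is *balanced* if, in some minimizer of $H$, the spins of each type sum to zero.

**Lemma 3:** Consider a balanced rational spin system with $N_1$ types. Let the integer $Q\ge2$ bound $N_1$, $L$, the positions, and the moduli and word lengths of the coefficients. In time $Q^{O(1)}$ one can construct a channel with $2N_1$ users, unit weights, $K=Q^{O(1)}$ and $\Lambda=O(\log Q)$, and an accuracy $\epsilon=Q^{-\Theta(1)}$, such that OPT to relative accuracy $\epsilon$ determines $\min H$ to within $1/Q$.

*Proof:* Let $\theta=Q^{-C}$ for a large integer constant $C$, and let $\Xi=\theta^{-2}$. Let $K$ be the least power of two exceeding $\Xi Q/\theta$. Type $n$ gives two users $n$ and $\bar n$. Each has a power budget equal to half the number of sites of type $n$.

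A site $l$ of type $n$ uses tone $\Xi t_l$. Put

$$\sigma_l=\frac1{u_l+\theta},\qquad \kappa_l=4\sum_j(J_{lj}+J_{jl})-4f_l.$$

On this tone, user $n$ has noise $\sigma_l$ and user $\bar n$ has noise 1. The gains are

$$h^{n,n}=(1+\theta\kappa_l)\sigma_l,\qquad h^{n,\bar n}=\sigma_l,\qquad h^{\bar n,\bar n}=h^{\bar n,n}=1,$$

and $h^{m,n}=4\pi^2\theta\,\Xi^2v_l^m$ for the other types $m$. All remaining gains are zero and all remaining noises are one. Round the data to a sufficiently large multiple of $\log Q$ bits.

Let $s_l,\bar s_l$ be the powers of the two users at site $l$. For $1\le|d|\le Q$ we have $\gamma(\Xi d)=2(\pi\Xi d)^{-2}(1+O(\theta^2))$. Up to an error $\theta^2Q^{O(1)}$, the sum rate is therefore

$$\sum_l\Big[\ln\Big(1+\frac{(1+\theta\kappa_l)s_l}{1+\bar s_l+8\theta\sum_jJ_{lj}s_j}\Big)+\ln\Big(1+\frac{\bar s_l}{1+s_l}\Big)\Big].$$

Expand this as $F_0+\theta F_1$, with an error of the same order. The function $F_1$ is $Q^{O(1)}$-Lipschitz on the feasible set. None of these powers of $Q$ depends on $C$.

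Call a point *binary* if every pair $(s_l,\bar s_l)$ is $(1,0)$ or $(0,1)$. At a binary point, with $\xi_l=2s_l-1$, we have $F_0=L\ln2$ and

$$F_1=\sum_ls_l\Big(\frac{\kappa_l}2-4\sum_jJ_{lj}s_j\Big)=\sum_{l,j}J_{lj}-\sum_lf_l-H(\boldsymbol\xi).$$

At a general feasible point, put $y_l=s_l+\bar s_l$ and let $\Delta$ be the Euclidean distance to the nearest binary point. Then

$$F_0=\sum_l\Big[\ln(1+y_l)-\ln\Big(1+\frac{s_l\bar s_l}{1+y_l}\Big)\Big].$$

Since $\sum_ly_l\le L$, the strong concavity of $\ln(1+y)$ on $[0,L]$ gives

$$F_0\le L\ln2-Q^{-O(1)}\sum_l\big[(y_l-1)^2+s_l\bar s_l\big]\le L\ln2-Q^{-O(1)}\Delta^2 .$$

Leaving the binary points can increase $\theta F_1$ by at most $\theta Q^{O(1)}\Delta$. The net gain is thus at most $\theta^2Q^{O(1)}$. A balanced minimizer of $H$ is feasible for both (4) and (5). Hence, for both problems,

$$\mathrm{OPT}=L\ln2+\theta\Big(\sum_{l,j}J_{lj}-\sum_lf_l-\min H\Big)\pm\theta^2Q^{O(1)}.$$

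Take $C$ large and $\epsilon=\theta^2$. ∎

### B. Rigid clusters and prescribed moments

Let $r$ be a large integer, and put $M=96r^7$ and $\lambda=rM$. A logical bit will be stored in $M$ alternating spins. The next lemma makes such a cluster rigid, and nearly invisible from a distance.

**Lemma 4:** There are rationals $c_0,\dots,c_{M-1}\in[1-1/r,1+1/r]$, computable in time $r^{O(1)}$, with the following properties.

(i) For each residue $j$ modulo 3 and each polynomial $\phi$ of degree less than $r^2$, we have $\sum_{k\equiv j}(-1)^kc_k\phi(k)=0$.

(ii) Let $G(\boldsymbol\xi)=\sum c_kc_p\,\xi_k\xi_p/(k-p)^2$, summed over ordered pairs with $k\not\equiv p$ modulo 3. At every non-alternating sign sequence, $G$ exceeds its value at the two alternating sequences by at least $1/5$.

*Proof:* (i) Reindex a residue class as $0,\dots,M'-1$, with $M'=32r^7$. Let $\|\phi\|$ be the maximum of $|\phi|$ on $[0,M'-1]$. Bounding the alternating sum by the total variation gives $|\sum_k(-1)^k\phi(k)|\le2r^2\|\phi\|$.

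Markov's inequality for polynomials gives $|\phi'|\le2r^4\|\phi\|/(M'-1)$. So $|\phi|\ge\|\phi\|/2$ at no fewer than $4r^3$ of the integers. Consequently

$$\Big|\sum_k(-1)^k\phi(k)\Big|\le\frac1r\sum_k|\phi(k)|.$$

By $\ell_1$–$\ell_\infty$ duality there are numbers $|e_k|\le1/r$ with $\sum_ke_k\phi(k)=\sum_k(-1)^k\phi(k)$ for all such $\phi$. A linear program finds them. Put $c_k=1-(-1)^ke_k$.

(ii) Call an adjacent pair of equal signs a *wall*, and let $W$ be the number of walls. The *excess* of a quadratic form is its value minus its value at an alternating sequence.

First consider $G_0=\sum_{k\ne p}\xi_k\xi_p/(k-p)^2$, for a sequence of any length. For $d\ge1$,

$$d^{-2}=\sum_{a\ge2}\alpha_a(a-d)_+,\qquad \alpha_a=(a-1)^{-2}-2a^{-2}+(a+1)^{-2}>0 .$$

Up to a constant, therefore, $G_0=\sum_a\alpha_a\sum_{|B|=a}\xi(B)^2$. Here $B$ ranges over blocks of $a$ consecutive integers, and $\xi(B)$ is the sum of the spins in $B$. An alternating sequence minimizes every $\xi(B)^2$. The terms with $a=2$ show that the excess of $G_0$ is at least $4\alpha_2W=22W/9$.

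For an upper bound, a block without walls has no excess. A block with $w\ge1$ walls has $|\xi(B)|\le w+1$, so $\xi(B)^2\le2aw$. Each wall lies in $a-1$ blocks, and $\sum_a\alpha_a\binom a2=\pi^2/6$. The excess of $G_0$ is thus at most $2\pi^2W/3$.

The pairs with $k\equiv p$ contribute $1/9$ of the forms $G_0$ of the three subsequences. These subsequences have at most $3W$ walls in total, since each of their walls straddles a wall of $\boldsymbol\xi$. Removing these pairs leaves an excess of at least $(22-2\pi^2)W/9>W/4$.

Finally, only pairs that straddle a wall contribute to the excess. Each wall is straddled by at most $2d$ ordered pairs at distance $d$. Inserting the weights $c_kc_p$ therefore changes the excess by $O(W\log M/r)$, which is below $W/20$ for large $r$. ∎

**Lemma 5:** Let $z_0<\dots<z_{7r}$ be points of $[0,1]$ with spacing at least $1/(2\lambda^3)$. Let $\mu_0,\dots,\mu_{7r-1}$ have modulus at most $B$, where $1\le B\le2^{O(r)}$. There is a signed measure $U$ on these points such that:

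- $\int z^a\,dU=\mu_a$ for $a<7r$;
- its mass at $z_k$ has sign $(-1)^k$;
- its total variation is at most $2^{O(r)}\lambda^{21r}$;
- $|\int z^a\,dU|\le2^{a+O(r)}$ for all $a\ge0$.

*Proof:* Prescribe also $\mu_{7r}=(-2)^{7r}B$. These moments determine $U$. Its mass at $z_k$ is

$$\frac{\int\prod_{j\ne k}(z-z_j)\,dU}{\prod_{j\ne k}(z_k-z_j)}.$$

The numerator differs from $\mu_{7r}$ by at most $(2^{7r}-1)B$. The denominator has sign $(-1)^{7r-k}$ and modulus at least $(2\lambda^3)^{-7r}$. This gives the signs and the total variation.

The generating function of the moments is $\psi(y)/\prod_k(1-z_ky)$, where $\psi$ has degree at most $7r$. Multiplying out shows that the coefficients of $\psi$ are at most $2^{O(r)}$. Cauchy's estimate on $|y|=1/2$ gives the last claim. ∎

### C. Proof of Theorem 2

We reduce from the following problem. Given an $n_0\times n_0$ zero-one matrix $\mathbf A$ with at most three ones per row, decide whether $\mathbf A\mathbf x=\mathbf 1$ has a zero-one solution. Under the ETH this cannot be done in time $O(2^{c_1n_0})$, for some $c_1>0$. This follows from the sparsification lemma [14], by which the ETH also holds with size measured in clauses, and the linear-size reduction of 3-SAT to one-in-three satisfiability [15].

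Fix an integer $g\ge1$, which will be proportional to $N$. Throughout, $r$ is sufficiently large in terms of $g$. Put $S=\lceil r/\log_2r\rceil$. Repeating rows and adding zero columns, which enlarges $n_0$ by at most a constant factor, we may assume $n_0=gr^2S$. Divide $\mathbf A$ into square blocks $\mathbf A_{mj}$ of order $gr^2$, with $1\le m\le S$ and $0\le j<S$.

*Step 1: Local equations on $S$ scales.* Let $D_m=\lambda^{m+2}$ and $Z=SD_S$, so that $Z=2^{O(r)}$. For each level $m=1,\dots,S$, partition $[0,Z)$ into intervals of length $D_m$. Each interval $I$ holds two vectors $\mathbf x_I,\mathbf y_I$ of $gr^2$ bits. Let $I^-$ be its left neighbor, with $\mathbf y_{I^-}=\mathbf 0$ if there is none. An interval $I$ of level $m$ has the following equations.

- If $I$ begins at $jD_S$, then $\mathbf y_I=\mathbf y_{I^-}+\mathbf A_{mj}\mathbf x_I$. Otherwise $\mathbf y_I=\mathbf y_{I^-}$.
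- If $I$ begins at $jD_S$ and $m>1$, then $\mathbf x_I=\mathbf x_{I'}$, where $I'$ is the interval of level $m-1$ that begins there.
- If $I$ is the last interval of its level, then $\mathbf y_I=\mathbf 1$.

Thus each block of variables is copied through all levels, and level $m$ accumulates block $m$ of $\mathbf A\mathbf x$. The system is solvable exactly when $\mathbf A\mathbf x=\mathbf 1$ is.

Split the equations of each interval into $g$ *checks*, each with at most $3r^2$ equations. Every residual is an integer in $[-4,4]$. Combine the residuals of a check, $3r$ at a time, as digits in base 5. Such a combination vanishes only if all its digits do.

Write bit $i$ as $(1+\tau_i)/2$ with $\tau_i=\pm1$. A check $C$ becomes an equation $\mathbf a_{C,0}+\sum_{i\in C}\mathbf a_{C,i}\tau_i=\mathbf 0$ in $\mathbb Z^r$, with entries of modulus at most $2^{O(r)}$. The function

$$\Phi(\boldsymbol\tau)=\sum_C\Big\|\mathbf a_{C,0}+\sum_{i\in C}\mathbf a_{C,i}\tau_i\Big\|^2 \tag{14}$$

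has minimum zero if the system is solvable, and at least one otherwise. Each bit occurs in at most $3g$ checks.

*Step 2: Clusters.* Number the bits of each interval from zero. To bit $i$ of the interval $[jD_m,(j+1)D_m)$ assign the *cluster* of positions

$$t_{i,k}=jD_m+i\lambda^{m+1}+(\lambda/2+k)\lambda^m,\qquad0\le k<M.$$

From now on the index $i$ also identifies the interval. All these positions are distinct multiples of $\lambda$. They have the following separation property.

(S) Given a cluster of level $m$, each position of any other cluster of level at least $m$ is a multiple of $\lambda^m$, at distance at least $\lambda^{m+1}/4$ from the given cluster.

Suppose that $t$ is at distance at least $\lambda^{m+1}/5$ from a cluster $i$ of level $m$. Expand $(t-t_{i,k})^{-2}$ in powers of $k$ and apply Lemma 4(i). For each residue $j$ modulo 3,

$$\Big|\sum_{k\equiv j}\frac{(-1)^kc_k}{(t-t_{i,k})^2}\Big|\le2M\sum_{a\ge r^2}(a+1)(5/r)^a\le2^{-r^2}. \tag{15}$$

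Step 4 will assign one of $\chi g$ colors to each check, where $\chi$ is an absolute constant. For every position $t=t_{i,k}$ create these sites:

- a *core* of type $\mathsf B_{k\bmod3}$ at $t$;
- a site of type $\mathsf V$ at $t+1$;
- for each color, sites of types $\mathsf R_0,\mathsf R_1,\mathsf R_2$ at $t-1$ and of types $\mathsf T_0,\mathsf T_1,\mathsf T_2$ at $t+2$.

Each color has its own six types, so there are $4+6\chi g$ types.

Let $\beta=Z^{-4}$. The *structural* coefficients of these sites are as follows.

- The core and the $\mathsf V$ site have sensitivity $c_k$.
- The core emits $c_k$ toward the other two core types.
- The $\mathsf T_1$ sites emit $\beta^2c_k$ toward $\mathsf V$.
- All remaining sites, including the $\mathsf V$ site, emit $\beta c_k$ toward the three core types.

A configuration is *rigid*, with logical value $\boldsymbol\tau$, if the core and the $\mathsf T_1$ sites of $t_{i,k}$ have spin $(-1)^k\tau_i$ and its other sites have the opposite spin. In a rigid configuration the spins of each type sum to zero.

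*Step 3: Realizing one check.* Let $C$ be a check of the interval $[jD_m,(j+1)D_m)$. Its *window* is $[(j-1)D_m,(j+1)D_m]$, of length $\Omega_C=2D_m$. The window contains all sites of the clusters of $C$. Let $z\in[0,1]$ be the affine coordinate on it.

For each $i\in C$, Lemma 5 supplies a measure $U_i$ on the points $z(t_{i,k}-1)$ and a measure $U_i'$ on the points $z(t_{i,k}+2)$, for $0\le k\le7r$. We prescribe

$$\int z^a\,dU_i=\frac{(\mathbf a_{C,i})_{a-r+1}}{a+1},\qquad\int z^{6r-2-a}\,dU_i'=(\mathbf a_{C,i})_{a-r+1}\qquad(r\le a<2r).$$

All other moments of order less than $7r$ are set to zero.

Let $\omega=\lambda^{-43r}$. Use the six types of the color of $C$. For $j=0,1,2$, give the $\mathsf R_j$ site at $z$ the sensitivity

$$\omega\,\Omega_C\,z^{3rj}\,|U_i(\{z\})|,$$

and let the $\mathsf T_j$ site at $z$ emit

$$\binom2j\,\Omega_C\,z^{3r(2-j)}\,|U_i'(\{z\})|$$

toward $\mathsf R_j$. Add $2\omega\langle\mathbf a_{C,0},\mathbf a_{C,i}\rangle$ to the bias of the core at $t_{i,0}$. All coefficients not specified are zero.

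In a rigid configuration the $\mathsf T_1$ sites have the opposite sign to the $\mathsf T_0$ and $\mathsf T_2$ sites. For distinct $i,i'\in C$, the interaction of these $\mathsf R$ sites of $i$ with these $\mathsf T$ sites of $i'$ is therefore

$$\omega\tau_i\tau_{i'}\iint\Big(\frac{z^{3r}-z'^{3r}}{z-z'}\Big)^2dU_i(z)\,dU'_{i'}(z')=\omega\tau_i\tau_{i'}\langle\mathbf a_{C,i},\mathbf a_{C,i'}\rangle. \tag{16}$$

Indeed, the integrand is a homogeneous polynomial in which $z^az'^{6r-2-a}$ has coefficient $a+1$ for $a<3r$. The three pairs of types cancel the pole of the ICI kernel exactly.

*Step 4: Separating the checks.* Different checks of one color also interact, and we must make this negligible.

Let $X$ be any of the measures $z^{3rj}U_i$ or $z^{3rj}U_i'$, with $j=0,1,2$. The prescribed moments of $U_i$ and $U_i'$ vanish in the ranges $[0,r-2]$, $[3r,4r-2]$ and $[6r,7r-2]$. So the moments of $X$ of order less than $r-1$ vanish. By Lemma 5, its moment of order $a$ has modulus at most $2^{a+O(r)}$, and its total variation is at most $2^{O(r)}\lambda^{21r}$.

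In a rigid configuration, the unwanted interaction is a sum of at most $2^{O(r)}$ terms, each of modulus at most

$$2\omega\,\Omega_C\Omega_{C'}\Big|\iint\frac{dX(z)\,dX'(z')}{(t(z)-t'(z'))^2}\Big|. \tag{17}$$

Here $X,X'$ belong to distinct checks $C,C'$ of one color, and $t,t'$ convert window coordinates to positions. Order the pair so that $\Omega_C\le\Omega_{C'}$. For a constant $\Theta\ge16$, call the pair *separated* in either of two cases.

(a) The left ends of the two windows are at least $\Theta\Omega_{C'}$ apart. In the power series of $\Omega_C\Omega_{C'}(t-t')^{-2}$, the coefficient of $z^az'^{a'}$ then has modulus at most $(4/\Theta)^{a+a'}$. Hence (17) is at most

$$\omega2^{O(r)}\sum_{a,a'\ge r-1}(8/\Theta)^{a+a'}\le\omega2^{O(r)}\Theta^{-r}.$$

(b) All sites of the clusters of $C'$ are at distance at least $\lambda^{22}\Omega_C$ from the window of $C$. Expanding in $z$ alone bounds the integral against $X$ by $2^{O(r)}\lambda^{-22r}$. Multiplying by the total variation of $X'$ shows that (17) is at most $\omega2^{O(r)}\lambda^{-r}$.

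The implied constants do not depend on $\Theta$ or $g$. We fix the absolute constant $\Theta$ so that the terms of all separated pairs add up to at most $\omega/20$.

Now fix a check $C$ of level $m$, and count the checks of level at least $m$ that are not separated from it. In each of the levels $m,\dots,m+25$, at most $(4\Theta+1)g$ checks fail (a).

A check of level at least $m+26$ uses only cluster positions that are multiples of $\lambda^{m+25}=\lambda^{23}\Omega_C/2$. At most one such multiple lies within $\lambda^{22}\Omega_C+2$ of the window of $C$. It belongs to at most one cluster. So at most $3g$ checks from all these levels together fail (b).

Greedy coloring from the top level downward therefore needs at most $\chi g$ colors, with $\chi=26(4\Theta+1)+4$, and makes every pair of one color separated. Checks that share a cluster are not separated, so Step 3 never assigns a sensitivity or an emission twice.

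*Step 5: Every minimizer is rigid.* The terms of $H$ created in Step 3 have total modulus at most $\omega2^{O(r)}\lambda^{42r}=o(\beta^2)$. All terms other than core–core interactions have total modulus $O(g\beta Z)=o(Z^{-2})$.

Suppose that in some minimizer the cores of a cluster do not alternate. Choose such a cluster of the lowest possible level $m$, and reset its cores to an alternating pattern. By Lemma 4(ii), their mutual energy decreases by at least $\lambda^{-2m}/5$. The other terms change as follows.

- By (S), interactions with the cores of other clusters of level at least $m$ change by $O(M/\lambda)\lambda^{-2m}=O(1/r)\lambda^{-2m}$.
- The cores of lower levels alternate. By (S) and (15), interactions with them change by at most $2^{O(r)-r^2}$.
- All remaining terms change by $o(Z^{-2})$, which is $o(\lambda^{-2m})$.

So $H$ decreases, a contradiction. Hence the cores alternate in every cluster.

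Next take a site that is neither a core nor of type $\mathsf T_1$. Its positive coupling to its own core is at least $\beta/5$. Its couplings to all other cores total $O(\beta\lambda^{-2})$, and its remaining terms total $O(g\beta^2)$. In a minimizer its spin is thus opposite to that of its core. The same argument at scale $\beta^2$ makes each $\mathsf T_1$ site opposite to its $\mathsf V$ site. Every minimizer is therefore rigid, and the spin system is balanced.

*Step 6: Conclusion.* In a rigid configuration the interactions within one cluster do not depend on $\boldsymbol\tau$.

To bound the structural interaction of two different clusters, apply (15) to the one of lower level, or to either if the levels agree. This is allowed by (S), since the offsets of the sites change distances by at most 3. The total over all pairs is at most $2^{O(r)-r^2}\le\omega/20$.

Together with (16), the biases and Step 4, this gives

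$$|H-H_0-\omega\,\Phi(\boldsymbol\tau)|\le\omega/10$$

for all rigid configurations. The constant $H_0$ is computable. It is the sum of the interactions within clusters, minus $\omega\sum_C\big(\|\mathbf a_{C,0}\|^2+\sum_i\|\mathbf a_{C,i}\|^2\big)$. Knowing $\min H$ to within $\omega/10$ thus decides whether $\mathbf A\mathbf x=\mathbf 1$ is solvable.

Apply Lemma 3 with $Q=2^{\Theta(r\log r)}$, large enough that $Q\ge10/\omega$. The channel has $8+12\chi g$ users. Its size and construction time are $2^{O(r\log r)}=2^{o(n_0)}$, and $E=\Theta(r\log r)$.

Given $N\ge N_0=8+12\chi$, take $g=\lfloor(N-8)/(12\chi)\rfloor$ and add idle users. Then

$$\frac{NE^3}{(\log E)^4}=O\Big(\frac{gr^3}{\log r}\Big)=O(n_0).$$

An algorithm with the stated running time would decide $\mathbf A\mathbf x=\mathbf 1$ in time $2^{O(cn_0)+o(n_0)}$. For small enough $c$ this contradicts the ETH. ∎

## VI. Conclusion

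In the worst-case ICI model with a fixed number of users, spectra within any prescribed relative accuracy of the global optimum can be computed for every channel, in time almost linear in the number of tones. This supplies a certificate without the channel condition of [6], and it covers per-user power constraints. As with OSB, the cost is exponential in the number of users.

Under the ETH, and for sufficiently many users, the logarithm of the required time grows as $\log^{3-o(1)}(1/\epsilon)$, against $O(\log(1/\epsilon))$ for synchronous transmission.

These are worst-case complexity results, and no simulations are reported. The constants of Algorithm 1 are too large for direct use, and the channels in Theorem 2 do not model real cables. It remains open to remove the factor $(\log E)^4$ between the two bounds, and to decide whether two asynchronous users admit a fully polynomial approximation scheme.
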